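\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\LATE}{LATE}
\DeclareMathOperator{\LATT}{LATT}
\DeclareMathOperator{\LATUT}{LATUT}
\DeclareMathOperator{\LIV}{LIV}
\newcommand{\zl}{\underline{z}}
\newcommand{\zh}{\bar{z}}
\newcommand{\dc}{\delta^{\circ}}

\begin{document}
\title{Marginal Treatment Effects and\\ Approximate Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What remains of marginal treatment effect (MTE) analysis if monotonicity may fail
between any two instrument values? Given an arbitrary cap on the share of defiers
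for each pair of values, I derive explicit sharp bounds on the usual local
treatment parameters, the exact worst-case bias of their MTE estimands, and the
minimax estimation error up to constants. The conditions of \citet{sigstad2024}
are the case of zero bias.
\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) framework of \citet{hv1999,hv2005} obtains
treatment parameters as weighted averages of one curve, the slope of the mean
outcome with respect to the treatment propensity. Its usual justification is
\citet{ia1994} monotonicity. In a judge design, this says that a defendant
incarcerated by one judge would be incarcerated by every stricter judge. Votes in
judicial panels often contradict it \citep{sigstad2026}.

\citet[Theorem 1]{sigstad2024} shows that less is needed. The MTE estimand of the
local average treatment effect (LATE) is correct under arbitrary heterogeneity
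exactly when there are no defiers between the two extreme judges. Its analog for
the treated (LATT) needs no defiers between the most lenient judge and any other,
and its analog for the untreated (LATUT) needs the same of the strictest judge.
That theorem concerns three particular estimands and conditions that hold exactly.
It does not say what can be learned when the conditions fail, or whether another
method could do without them.

In this note, I answer both questions. The researcher places a cap on the share of
defiers for each pair of instrument values. A cap can be zero, vacuous, or anything
in between, and the instrument can be discrete or continuous. The main result is a
formula for the identified sets of LATE, LATT and LATUT, given bounds on treatment
effects and the mean outcome at each instrument value. It covers every other MTE
average with monotone weights as well. The formula uses shortest paths between
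judges, because judges who do not appear in a comparison still limit how many
defiers it can contain. For example, unrestricted violations among judges whose
stringencies differ by less than $\tau$ leave bounds on LATT of width only of
order $\tau^{2}$ when stringency is uniformly distributed.

I then compute the worst-case bias of the MTE estimands. As long as propensities
stay away from zero and one, a positive worst-case bias means that no method
identifies the parameter, even from the entire distribution of the data. The same
argument settles a question left in footnote 5 of \citet{sigstad2024}. The average
effect for \emph{all} agents who respond to the instrument is identified exactly
when the caps imply both his LATT condition and his LATUT condition.

Last, I turn to estimation, which \citet{sigstad2024} leaves open. I find the
minimax error, up to constants, for every sample size and every system of caps.
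With a continuous instrument and no smoothness bound, the ranking of the parameters
by robustness is reversed. The LATT condition alone gives the same rate for LATT as
full monotonicity. The LATE condition alone admits no uniformly consistent
estimator of LATE.

Several papers are close to this one. For a binary instrument, \citet{air1996} give
the bias caused by defiers, and \citet{huber2017} and \citet{noack2021} give sharp
bounds; see also \citet{picchetti2026} and \citet{duarte2026}. The difficulty here
is that one population must respect the caps for all pairs at once.
\citet{kolesar2026} introduce bounds on disagreement between judges, calibrate them
with panel data, and bound the effects of counterfactual policies by linear
programming for finitely many judges. I use restrictions of the same kind, but
obtain formulas for complier effects and allow a continuum of judges.
\citet{goff2024} characterizes point identification under exact restrictions on
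response types when the instrument has finite support. \citet{zeng2025} estimate
LATE with a continuous instrument under full monotonicity and smoothness.

\section{Marginal Treatment Effects and Approximate Monotonicity}

Let the instrument $Z$ have distribution $F$ and support
$\mathcal{Z}\subseteq[0,1]$, with smallest element $\zl$ and largest element
$\zh>\zl$. An agent has integrable potential outcomes $Y(0)$ and $Y(1)$ and a
\emph{response type} $S:\mathcal{Z}\to\{0,1\}$. We observe $Z$, the treatment
$D=S(Z)$, and the outcome $Y=Y(D)$. The treatment effect is
$\beta\equiv Y(1)-Y(0)$. I maintain three assumptions.

\begin{assumption}\label{a:iv}
(Valid instrument). $(Y(0),Y(1),S)$ is independent of $Z$.
\end{assumption}
\begin{assumption}\label{a:label}
(Labeling by propensity). $\E[S(z)]=z$ for all $z\in\mathcal{Z}$.
\end{assumption}
\begin{assumption}\label{a:bound}
(Bounded effects). $a\le\beta\le b$ for known constants $a<b$.
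\end{assumption}

Let $\delta:\mathcal{Z}^{2}\to[0,1]$ be any symmetric Borel function with
$\delta(z,z)=0$.

\begin{defn}[$\delta$-Monotonicity]
For all $z<z'$ in $\mathcal{Z}$,
\[
\Pr[S(z)>S(z')]\le\delta(z,z').
\]
\end{defn}

By Assumption \ref{a:label}, this is the same as a bound on disagreement:
\[
\Pr[S(z)\ne S(z')]\le\rho(z,z')\equiv|z-z'|+2\delta(z,z').
\]
Imbens-Angrist monotonicity corresponds to $\delta=0$. The three conditions of
\citet{sigstad2024} set $\delta$ to zero on the pair $(\zl,\zh)$, on the pairs
containing $\zl$, and on the pairs containing $\zh$, respectively, and to one on
all other pairs. Let $\mathcal{G}(\delta)$ be the set of distributions of
$(Y(0),Y(1),S)$ that satisfy the assumptions and $\delta$-monotonicity. Let
$\mathcal{G}_{01}(\delta)$ be the corresponding set when both potential outcomes
lie in $[0,1]$ and $[a,b]=[-1,1]$.

The parameters of interest have a common form. Fix a reference value
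$z_{0}\in\mathcal{Z}$, and draw a comparison value $Z'\in\mathcal{Z}$ from a known
distribution, independently of the agent. Suppose that either $Z'\ge z_{0}$ always
($\sigma=1$) or $Z'\le z_{0}$ always ($\sigma=-1$), and that
$M\equiv\E|Z'-z_{0}|>0$. With $f(z)\equiv\E[Y(S(z))]=\E[Y\mid Z=z]$, define
\[
\theta\equiv\E[\beta\mid S(Z')-S(z_{0})=\sigma],
\qquad
\tilde{\theta}\equiv\frac{\E[f(Z')]-f(z_{0})}{\E[Z']-z_{0}}.
\]
The leading cases of $\theta$ are
\begin{align*}
\LATE&\equiv\E[\beta\mid S(\zl)=0,S(\zh)=1] &&(z_{0}=\zl,\ Z'=\zh),\\
\LATT&\equiv\E[\beta\mid S(\zl)=0,D=1] &&(z_{0}=\zl,\ Z'\sim F),\\
\LATUT&\equiv\E[\beta\mid S(\zh)=1,D=0] &&(z_{0}=\zh,\ Z'\sim F).
\end{align*}
The quantity $\tilde{\theta}$ is the MTE estimand of $\theta$. Indeed, if
$\mathcal{Z}$ is an interval and $f$ is absolutely continuous with derivative
$\LIV$, then for $\sigma=1$
\[
\tilde{\theta}=\frac{1}{M}\int_{z_{0}}^{\zh}\Pr[Z'>u]\LIV(u)\,du,
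\]
and symmetrically for $\sigma=-1$. Every average of $\LIV$ with bounded,
nonnegative, monotone weights arises in this way. Until Section \ref{s:est}, I
follow MTE analysis in treating conditional distributions given $Z=z$ as known at
every $z\in\mathcal{Z}$.

For a symmetric function $c\ge0$ on $\mathcal{Z}^{2}$ that vanishes on the
diagonal, define the shortest-path distance\footnote{Measurability in $z$ means
universal measurability, and $S(z)$ is jointly measurable in the agent and $z$. If
$c$ is Borel, then $c^{*}$ is lower semianalytic and hence measurable in this sense
\citep[Proposition 7.47]{bertsekas1978}.}
\[
c^{*}(z,z')\equiv\inf\Big\{\sum_{j=1}^{J}c(w_{j-1},w_{j}):
J\ge1,\ w_{j}\in\mathcal{Z},\ w_{0}=z,\ w_{J}=z'\Big\}.
\]

\subsection{Bounding the Treatment Parameters}

It helps to imagine that every agent has either the lowest effect $a$ (group 0) or
the highest effect $b$ (group 1). The curve $f$ then reveals the \emph{net} mass of
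each group that enters treatment when $z_{0}$ is replaced by $z$:
\[
h_{1}(z)\equiv\frac{f(z)-f(z_{0})-a(z-z_{0})}{b-a},
\qquad h_{0}(z)\equiv z-z_{0}-h_{1}(z).
\]
It does not reveal the \emph{gross} mass that changes treatment. For
$k\in\{0,1\}$, let
\begin{gather*}
\rho_{k}(z,z')\equiv\rho(z,z')-|h_{1-k}(z)-h_{1-k}(z')|,\\
A_{k}\equiv z_{0}+\inf h_{1-k},\qquad B_{k}\equiv1-z_{0}-\sup h_{1-k}.
\end{gather*}
These are the disagreement, the mass treated at $z_{0}$, and the mass untreated at
$z_{0}$ that remain for group $k$ once the other group has received the least it
needs. When $\rho_{k}\ge0$, they limit the gross mass to
\[
\bar{t}_{k}(z)\equiv\min\big\{\rho_{k}^{*}(z_{0},z),\ 2A_{k}+h_{k}(z),\
2B_{k}-h_{k}(z)\big\}.
\]
The mass of compliers in group $k$ then lies between
\[
\underline{m}_{k}\equiv\tfrac12\E\big[|h_{k}(Z')|+\sigma h_{k}(Z')\big]
\quad\text{and}\quad
\bar{m}_{k}\equiv\tfrac12\E\big[\bar{t}_{k}(Z')+\sigma h_{k}(Z')\big].
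\]

\begin{thm}\label{t:bounds}
(Sharp bounds). Let $f:\mathcal{Z}\to\mathbb{R}$ be Borel.
\begin{description}
\item[i)] Some $g\in\mathcal{G}(\delta)$ generates $f$ if and only if
\begin{gather}
|h_{0}(z)-h_{0}(z')|+|h_{1}(z)-h_{1}(z')|\le\rho(z,z')
\quad\text{for all }z,z',\label{e:c1}\\
z_{0}+\inf h_{0}+\inf h_{1}\ge0,\qquad
z_{0}+\sup h_{0}+\sup h_{1}\le1.\label{e:c2}
\end{gather}
\item[ii)] In that case, the set of values of $\theta$ over all
$g\in\mathcal{G}(\delta)$ that generate $f$ is
\[
\left[\frac{a\bar{m}_{0}+b\underline{m}_{1}}{\bar{m}_{0}+\underline{m}_{1}},\
\frac{a\underline{m}_{0}+b\bar{m}_{1}}{\underline{m}_{0}+\bar{m}_{1}}\right].
\]
Each endpoint is attained by a $g$ that does not depend on the distribution
of $Z'$.
\end{description}
\end{thm}

The key step is to show that a single population reaches $\bar{t}_{k}(z)$ at every
$z$, reproduces $f$, and respects the cap between every two judges.\footnote{The
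construction thresholds a distance function at a uniform random level. This device
is standard in the theory of cuts and metrics; see \citet{deza1997}. Here it must
also match prescribed treatment rates in each group.} No continuity of $f$ or
$\delta$ is needed, and $f$ may be a curve that refutes Imbens-Angrist
monotonicity. For $\delta=0$, condition \eqref{e:c1} says that the slopes of $f$
lie in $[a,b]$, which is the restriction tested by \citet{frandsen2023}.

Violations appear to be most common among judges of similar stringency
\citep{sigstad2026}. Suppose, then, that monotonicity holds for judges at least
$\tau$ apart and that nothing is assumed about closer judges, so that
$\delta(z,z')=\mathbf{1}[0<|z-z'|<\tau]$. Let $Z$ be uniform on an interval of
length $L$, with $\tau\le\min\{L/2,2\zl\}$. Take $[a,b]=[-1,1]$ and a constant $f$.
The LATT condition of \citet{sigstad2024} is not imposed, yet Theorem
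\ref{t:bounds} gives the sharp bound\footnote{Here $h_{k}(z)=(z-\zl)/2$ and
$\rho_{k}(z,z')=|z-z'|/2+2\delta(z,z')$. Let $\zl<z<\zl+\tau$. A path from $\zl$
to $z$ either has length at least two or reaches $z$ from a point at or above
$z+\tau$. The path through $z+\tau$ is therefore shortest, and
$\bar{t}_{k}(z)=h_{k}(z)+\tau$. At all other $z$, $\bar{t}_{k}(z)=h_{k}(z)$. Hence
$\underline{m}_{k}=L/4$ and $\bar{m}_{k}=L/4+\tau^{2}/(2L)$.}
\[
|\LATT|\le\frac{\tau^{2}}{L^{2}+\tau^{2}}.
\]
The bound is of second order because two similar lenient judges both select their
defendants from those incarcerated by a third, slightly stricter judge. If $\tau$
is a quarter of the range of stringencies, the bound is $1/17$.

\subsection{Measuring the Bias of the MTE Estimands}

How far can $\tilde{\theta}$ be from $\theta$, and could another estimand avoid the
error? Write $d\equiv\rho^{*}$ and define the \emph{effective cap}
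\[
\dc(z,z')\equiv\tfrac12\big(d(z,z')-|z-z'|\big)\in[0,\delta(z,z')].
\]
Disagreement obeys the triangle inequality, so $\delta$-monotonicity implies that
the share of defiers between $z$ and $z'$ is at most $\dc(z,z')$. If $\delta$ lists
the actual defier shares of some population, then $\dc=\delta$. Let
\[
\Lambda\equiv\E\big[\min\{\dc(z_{0},Z'),\ \min(z_{0},Z'),\
1-\max(z_{0},Z')\}\big].
\]

Call a parameter \emph{identified} if it takes the same value at any two members of
$\mathcal{G}_{01}(\delta)$ that give the same distribution of $(Y,D)$ at every
instrument value. Call an agent \emph{responsive} if
$0<S(\zl)+S(\zh)+\int S\,dF<3$. With finitely many judges, the responsive agents
are all those who are neither always-takers nor never-takers.

\begin{thm}\label{t:bias}
(Bias and identification). In parts ii) and iii), suppose $0<\zl<\zh<1$.
\begin{description}
\item[i)] $\max_{g\in\mathcal{G}(\delta)}|\tilde{\theta}-\theta|=(b-a)\Lambda/M$.
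\item[ii)] $\theta$ is identified if and only if $\dc(z_{0},Z')=0$ almost surely.
It then equals $\tilde{\theta}$.
\item[iii)] The average effect for responsive agents is identified if and only if
$\dc(\zl,Z)=\dc(Z,\zh)=0$ almost surely. It then equals $\LATE$.
\end{description}
\end{thm}

For LATE, LATT and LATUT, the condition in part ii) reads $\dc(\zl,\zh)=0$,
$\dc(\zl,Z)=0$ and $\dc(Z,\zh)=0$. Up to null sets, these are the three conditions
of \citet{sigstad2024}.\footnote{His theorem does not bound treatment effects.
Equation \eqref{e:air} below shows that $\tilde{\theta}=\theta$ under these
conditions without Assumption \ref{a:bound}.} Part i) gives the exact cost of
relaxing them. Part ii) shows that any system of caps under which some method
identifies the parameter must imply them.\footnote{When $\mathcal{Z}$ is finite and
every cap is zero or one, parts ii) and iii) fall within the setting of
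\citet{goff2024}. His necessity theorem does not cover continuous instruments or
intermediate caps.}

\subsection{Using the Entire Outcome Distribution}

Theorem \ref{t:bounds} is sharp given $f$, which is the information that the MTE
estimands use. In a particular data set, the entire distribution of $(Y,D)$ may
narrow the bounds. Let $\Theta$ be the set of values of $\theta$ over all
$g\in\mathcal{G}_{01}(\delta)$ that generate the observed distribution of $(Y,D)$
at every $z$. The first result gives conditions under which there is no narrowing.

\begin{prop}\label{p:full}
Suppose $\delta$ obeys the triangle inequality, and the data can be generated by a
member of $\mathcal{G}_{01}(\delta)$ whose response types are all nondecreasing.
Suppose also that $\Pr[Y=w,D=1\mid Z=\zl]$ and $\Pr[Y=w,D=0\mid Z=\zh]$ are at
least $\eta\equiv\sup_{z}\delta(z_{0},z)$ for $w\in\{0,1\}$. Then $\Theta$ and the
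interval in Theorem \ref{t:bounds} both equal
\[
\left[\frac{M\tilde{\theta}-\Lambda}{M+\Lambda},\
\frac{M\tilde{\theta}+\Lambda}{M+\Lambda}\right].
\]
\end{prop}

The leading case is a binary outcome, a small cap common to all pairs, and data
that do not refute monotonicity. I do not have a formula for $\Theta$ in general.
With finite supports, however, it can always be computed.

\begin{prop}\label{p:lp}
Let $\mathcal{Z}$ be finite, and restrict $(Y(0),Y(1))$ to a finite set of values
$k=(k_{0},k_{1})\in[0,1]^{2}$. Consider all numbers $0\le x_{k}(z)\le u_{k}$ and
$0\le y_{k}(z)\le v_{k}$ with $x_{k}(z_{0})=y_{k}(z_{0})=0$ such that, for all
$w$, $z$ and $z'$,
\begin{gather*}
\sum_{k:k_{1}=w}\big(u_{k}-x_{k}(z)+y_{k}(z)\big)=\Pr[Y=w,D=1\mid Z=z],\\
\sum_{k:k_{0}=w}\big(v_{k}+x_{k}(z)-y_{k}(z)\big)=\Pr[Y=w,D=0\mid Z=z],\\
\sum_{k}\big(|x_{k}(z)-x_{k}(z')|+|y_{k}(z)-y_{k}(z')|\big)\le\rho(z,z').
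\end{gather*}
Then $\Theta$ is the range of $\sum_{k}(k_{1}-k_{0})m_{k}/\sum_{k}m_{k}$, where
$m_{k}=\E[y_{k}(Z')]$ if $\sigma=1$ and $m_{k}=\E[x_{k}(Z')]$ if $\sigma=-1$.
\end{prop}

This is a linear-fractional program whose size is quadratic in the number of
judges.\footnote{\citet{kolesar2026} likewise avoid listing the exponentially many
response types. Their target depends on one judge at a time, whereas $\theta$
depends on the joint decisions of two judges.}

\subsection{Estimating the Treatment Parameters\label{s:est}}

Now suppose that we see only $n$ independent draws of $(Y,D,Z)$, with $F$ and
$\delta$ known. The smallest achievable worst-case error is
\[
R_{n}(\theta)\equiv\inf_{\hat{\theta}}\sup_{g\in\mathcal{G}_{01}(\delta)}
\E|\hat{\theta}-\theta|,
\]
where the infimum is over all estimators. It depends on how many observations come
from judges known to decide much like the extreme ones. This is measured by
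\[
r_{n}(z)\equiv\inf\big\{r>0:nr^{2}\Pr[d(z,Z)\le r]\ge1\big\}.
\]

\begin{thm}\label{t:rate}
(Minimax error). Suppose that $\zl$, $1-\zh$, $\E[Z]-\zl$ and $\zh-\E[Z]$ are all
at least $\kappa>0$. For every $n$ and $\delta$,
\[
\frac{\kappa^{2}}{72}\,e_{n}\le R_{n}(\theta)\le\frac{5}{\kappa}\,e_{n},
\]
where
\begin{description}
\item[i)] $e_{n}=\dc(\zl,\zh)+r_{n}(\zl)+r_{n}(\zh)$ for $\theta=\LATE$.
\item[ii)] $e_{n}=\E[\dc(\zl,Z)]+r_{n}(\zl)$ for $\theta=\LATT$.
\item[iii)] $e_{n}=\E[\dc(Z,\zh)]+r_{n}(\zh)$ for $\theta=\LATUT$.
\end{description}
\end{thm}

A sample version of $\tilde{\theta}$ achieves the upper bound. It estimates $f$ at
an extreme value $z$ by the mean outcome among observations with
$d(z,Z_{i})\le2r_{n}(z)$. Thus the direct estimation recommended by
\citet{sigstad2024} is optimal up to constants, provided that neighborhoods are
measured by $d$.

To see the implications, let $Z$ have a density on $[\zl,\zh]$ that is bounded away
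from zero and infinity. Under the LATT condition alone, $d(\zl,z)=z-\zl$. The error
for LATT is then of order $n^{-1/3}$, exactly as under Imbens-Angrist monotonicity.
Under the LATE condition alone, $d(\zl,z)\ge2$ at all interior $z$. Then
$r_{n}(\zl)\ge2$, and the error for LATE does not vanish: the assumption concerns
two judges who are almost never observed.\footnote{Assuming that $\LIV$ exists does
not help. In the proof of the lower bound, one can then take $\psi$ to be any
smooth function with $0\le\psi\le\psi(\zl)=\kappa$ that vanishes outside an
arbitrarily small neighborhood of $\zl$. A known bound on $|\LIV|$ would restore
uniform consistency.} Intermediate rates also occur. If $\delta(\zl,\zh)=0$ and
$\delta(z,z')=|z-z'|^{\gamma}$ for all other pairs, with $0<\gamma\le1$, then small
$d$-balls of radius $r$ around the extremes have probability of order
$r^{1/\gamma}$. The error for LATE is therefore of order
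$n^{-\gamma/(2\gamma+1)}$.

\section{Conclusions}

The parameters targeted by MTE analysis can be studied without assuming that
monotonicity holds exactly for any pair of instrument values. Under arbitrary
pairwise caps on defiers, shortest paths between instrument values determine the
sharp bounds, the worst-case bias of the MTE estimands, and the best attainable
precision. Weights that are not monotone, and estimation with unknown propensities,
are not covered by these results.

\small
\begin{thebibliography}{99}

\bibitem[Angrist et~al.(1996)]{air1996}
Angrist, J.~D., Imbens, G.~W., \& Rubin, D.~B. 1996. Identification of causal
effects using instrumental variables. \emph{Journal of the American Statistical
Association}, 91(434), 444--455.

\bibitem[Bertsekas \& Shreve(1978)]{bertsekas1978}
Bertsekas, D.~P., \& Shreve, S.~E. 1978. \emph{Stochastic Optimal Control: The
Discrete-Time Case}. Academic Press.

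\bibitem[Deza \& Laurent(1997)]{deza1997}
Deza, M.~M., \& Laurent, M. 1997. \emph{Geometry of Cuts and Metrics}. Springer.

\bibitem[Duarte(2026)]{duarte2026}
Duarte, G. 2026. A general approach for assessing sensitivity to violations of
causal assumptions. arXiv:2611.02239.

\bibitem[Frandsen et~al.(2023)]{frandsen2023}
Frandsen, B., Lefgren, L., \& Leslie, E. 2023. Judging judge fixed effects.
\emph{American Economic Review}, 113(1), 253--277.

\bibitem[Goff(2024)]{goff2024}
Goff, L. 2024. When does IV identification not restrict outcomes?
arXiv:2406.02835.

\bibitem[Heckman \& Vytlacil(1999)]{hv1999}
Heckman, J.~J., \& Vytlacil, E. 1999. Local instrumental variables and latent
variable models for identifying and bounding treatment effects. \emph{Proceedings
of the National Academy of Sciences}, 96(8), 4730--4734.

\bibitem[Heckman \& Vytlacil(2005)]{hv2005}
Heckman, J.~J., \& Vytlacil, E. 2005. Structural equations, treatment effects, and
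econometric policy evaluation. \emph{Econometrica}, 73(3), 669--738.

\bibitem[Huber et~al.(2017)]{huber2017}
Huber, M., Laffers, L., \& Mellace, G. 2017. Sharp IV bounds on average treatment
effects on the treated and other populations under endogeneity and noncompliance.
\emph{Journal of Applied Econometrics}, 32(1), 56--79.

\bibitem[Imbens \& Angrist(1994)]{ia1994}
Imbens, G.~W., \& Angrist, J.~D. 1994. Identification and estimation of local
average treatment effects. \emph{Econometrica}, 62(2), 467--475.

\bibitem[Koles\'ar et~al.(2026)]{kolesar2026}
Koles\'ar, M., Montiel Olea, J.~L., \& Roth, J. 2026. Evaluating counterfactual
policies using instruments. arXiv:2512.24096.

\bibitem[Noack(2021)]{noack2021}
Noack, C. 2021. Sensitivity of LATE estimates to violations of the monotonicity
assumption. arXiv:2106.06421.

\bibitem[Picchetti(2026)]{picchetti2026}
Picchetti, P. 2026. Sensitivity analysis for instrumental variables under joint
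relaxations of monotonicity and independence. arXiv:2603.25529.

\bibitem[Sigstad(2024)]{sigstad2024}
Sigstad, H. 2024. Marginal treatment effects and monotonicity. arXiv:2404.03235.

\bibitem[Sigstad(2026)]{sigstad2026}
Sigstad, H. 2026. Monotonicity among judges: Evidence from judicial panels and
consequences for judge IV designs. \emph{American Economic Review}.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zeng et~al.(2025)]{zeng2025}
Zeng, Z., Levis, A.~W., Lee, J., Kennedy, E.~H., \& Keele, L. 2025. Nonparametric
estimation of local treatment effects with continuous instruments.
arXiv:2504.03063.

\end{thebibliography}
\normalsize

\clearpage
\appendix
\section{Proofs}

For a function $\phi$ and a given pair $z,z'$, write
$\Delta\phi\equiv\phi(z)-\phi(z')$. For a response type $S$ and a group label $K$
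with finitely many values, define
\begin{align*}
u_{k}&=\Pr[K=k,S(z_{0})=1], & x_{k}(z)&=\Pr[K=k,S(z)<S(z_{0})],\\
v_{k}&=\Pr[K=k,S(z_{0})=0], & y_{k}(z)&=\Pr[K=k,S(z)>S(z_{0})],
\end{align*}
and $q_{k}(z,z')=\Pr[K=k,S(z)\ne S(z')]$. The mass of group $k$ treated at $z$ is
$u_{k}+y_{k}(z)-x_{k}(z)$.

\begin{lem}\label{l:nest}
Every pair $(K,S)$ satisfies
\begin{equation}\label{e:nest}
q_{k}(z,z')\ge|\Delta x_{k}|+|\Delta y_{k}|
=\max\{|\Delta(y_{k}-x_{k})|,|\Delta(y_{k}+x_{k})|\}.
\end{equation}
Conversely, take numbers $u_{k},v_{k}$ with $\sum_{k}(u_{k}+v_{k})=1$, and
measurable functions $0\le x_{k}\le u_{k}$ and $0\le y_{k}\le v_{k}$ that vanish at
$z_{0}$. They arise from a pair $(K,S)$ for which \eqref{e:nest} holds with
equality for all $k$, $z$ and $z'$.
\end{lem}

\begin{proof}
Among agents with $K=k$ and $S(z_{0})=1$, the masses untreated at $z$ and $z'$ are
$x_{k}(z)$ and $x_{k}(z')$. So a mass of at least $|\Delta x_{k}|$ of them changes
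treatment between $z$ and $z'$, with equality if the two untreated sets are nested.
The agents with $S(z_{0})=0$ similarly contribute at least $|\Delta y_{k}|$. The
equality in \eqref{e:nest} is the identity $|s|+|t|=\max\{|s-t|,|s+t|\}$.

For the converse, draw $(K,T)$ with $\Pr[K=k,T=1]=u_{k}$ and
$\Pr[K=k,T=0]=v_{k}$. Draw $V$ independently and uniformly on $(0,1]$. Set
\[
S(z)=\begin{cases}
\mathbf{1}[u_{K}V>x_{K}(z)] & \text{if }T=1,\\
\mathbf{1}[v_{K}V\le y_{K}(z)] & \text{if }T=0.
\end{cases}
\]
Then $S(z_{0})=T$, the masses are as prescribed, and the treated sets are nested
given $(K,T)$.
\end{proof}

I will often apply the lemma by specifying a \emph{net flow} $y_{k}-x_{k}$ and a
\emph{gross flow} $t_{k}=y_{k}+x_{k}$. The implied $x_{k}$ and $y_{k}$ are
nonnegative exactly when the gross flow is at least the absolute net flow.

\begin{proof}
(Theorem \ref{t:bounds}.) \emph{Necessity of the conditions and validity of the
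bounds.} Let $g\in\mathcal{G}(\delta)$ generate $f$. Give each agent a label
$K\in\{0,1\}$ with $\Pr[K=1\mid Y(0),Y(1),S]=(\beta-a)/(b-a)$. For any event $C$
determined by $S$ and $Z'$,
\begin{equation}\label{e:split}
\E[\beta\mathbf{1}_{C}]=a\Pr[K=0,C]+b\Pr[K=1,C].
\end{equation}
Since $f(z)-f(z_{0})=\E[\beta(S(z)-S(z_{0}))]$, the net flows at $z$ satisfy
\[
(y_{0}-x_{0})+(y_{1}-x_{1})=z-z_{0},\qquad
a(y_{0}-x_{0})+b(y_{1}-x_{1})=f(z)-f(z_{0}).
\]
Solving gives $y_{k}-x_{k}=h_{k}$.

By Lemma \ref{l:nest}, $q_{k}\ge|\Delta h_{k}|$. By $\delta$-monotonicity,
$q_{0}+q_{1}\le\rho$. This proves \eqref{e:c1} and shows that $q_{k}\le\rho_{k}$.
Because $q_{k}$ obeys the triangle inequality,
\[
t_{k}(z)=q_{k}(z_{0},z)\le\rho_{k}^{*}(z_{0},z).
\]
Next, $u_{k}\ge x_{k}(z)\ge-h_{k}(z)$ and $v_{k}\ge y_{k}(z)\ge h_{k}(z)$ for all
$z$. Together with $u_{0}+u_{1}=z_{0}$ and $v_{0}+v_{1}=1-z_{0}$, this proves
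\eqref{e:c2} and shows that $u_{k}\le A_{k}$ and $v_{k}\le B_{k}$. Therefore
\[
t_{k}=2x_{k}+h_{k}\le2A_{k}+h_{k},\qquad t_{k}=2y_{k}-h_{k}\le2B_{k}-h_{k}.
\]
We conclude that $|h_{k}|\le t_{k}\le\bar{t}_{k}$. By \eqref{e:split},
\begin{equation}\label{e:ratio}
\theta=\frac{am_{0}+bm_{1}}{m_{0}+m_{1}},\qquad
m_{k}=\tfrac12\E[t_{k}(Z')+\sigma h_{k}(Z')]\in[\underline{m}_{k},\bar{m}_{k}].
\end{equation}
The denominator is at least $\underline{m}_{0}+\underline{m}_{1}\ge M>0$. The ratio
is nondecreasing in $m_{1}$ and nonincreasing in $m_{0}$, so $\theta$ lies in the
stated interval.

\emph{Sufficiency of the conditions and sharpness of the bounds.} Assume
\eqref{e:c1} and \eqref{e:c2}. Take net flows $h_{0}$ and $h_{1}$, and set
\begin{align*}
t_{0}&=|h_{0}|, & u_{0}&=-\inf h_{0}, & v_{0}&=\sup h_{0},\\
t_{1}&=\bar{t}_{1}, & u_{1}&=A_{1}, & v_{1}&=B_{1}.
\end{align*}
Then $u_{0}+u_{1}=z_{0}$ and $v_{0}+v_{1}=1-z_{0}$. Group 0 meets the requirements
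of Lemma \ref{l:nest} because $h_{0}(z_{0})=0$.

For group 1, condition \eqref{e:c1} gives $\rho_{1}\ge|\Delta h_{1}|$. Summing
along a path yields $\rho_{1}^{*}(z_{0},z)\ge|h_{1}(z)|$. Condition \eqref{e:c2}
gives $A_{1}\ge-\inf h_{1}\ge0$ and $B_{1}\ge\sup h_{1}\ge0$. Hence $2A_{1}+h_{1}$
and $2B_{1}-h_{1}$ are also at least $|h_{1}|$. It follows that
$\bar{t}_{1}\ge|h_{1}|$ and $\bar{t}_{1}(z_{0})=0$. The last two terms in the
definition of $\bar{t}_{1}$ ensure that $x_{1}\le A_{1}$ and $y_{1}\le B_{1}$. The
lemma thus provides a pair $(K,S)$, and $\E[S(z)]=z_{0}+h_{0}(z)+h_{1}(z)=z$.

Each of the three functions whose minimum is $\bar{t}_{1}$ changes by at most
$\rho_{1}(z,z')$ between $z$ and $z'$. For the first, this is the triangle
inequality. For the other two, it is \eqref{e:c1}. So
$|\Delta\bar{t}_{1}|\le\rho_{1}(z,z')$. Also $|\Delta t_{0}|\le|\Delta h_{0}|$.
Equality in \eqref{e:nest} now gives, for all $z$ and $z'$,
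\[
\Pr[S(z)\ne S(z')]=|\Delta h_{0}|+\max\{|\Delta h_{1}|,|\Delta\bar{t}_{1}|\}
\le|\Delta h_{0}|+\rho_{1}(z,z')=\rho(z,z').
\]
Thus $\delta$-monotonicity holds. Set $\beta=a+(b-a)K$, and let $Y(0)$ be the
constant $f(z_{0})-au_{0}-bu_{1}$. Then
\[
\E[Y(S(z))]=f(z_{0})+ah_{0}(z)+bh_{1}(z)=f(z).
\]
This completes part i). By \eqref{e:ratio}, this population attains the upper
endpoint for every distribution of $Z'$. Choosing instead $t_{0}=\bar{t}_{0}$ and
$t_{1}=|h_{1}|$, with the masses defined symmetrically, attains the lower endpoint.
Mixtures of the two populations belong to $\mathcal{G}(\delta)$ and generate $f$.
Since $\theta$ is continuous in the mixing weight, they attain every value in
between.
\end{proof}

Replacing $D$ by $1-D$ and $Z$ by $1-Z$, and exchanging the potential outcomes,
gives a model of the same form with effects in $[-b,-a]$. This \emph{reflection}
changes the signs of $\sigma$, $\theta$ and $\tilde{\theta}$. It exchanges the two
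extremes, and it exchanges LATT and LATUT. I may therefore take $\sigma=1$ below.

\begin{proof}
(Theorem \ref{t:bias}.) \emph{Part i).} Let $\lambda=\Pr[S(Z')<S(z_{0})]$. Then
$\Pr[S(Z')>S(z_{0})]=M+\lambda$. As in \citet{air1996},
\begin{equation}\label{e:air}
M\tilde{\theta}=\E[\beta(S(Z')-S(z_{0}))]
=(M+\lambda)\theta-\E\big[\beta\mathbf{1}[S(Z')<S(z_{0})]\big].
\end{equation}
Hence $|\tilde{\theta}-\theta|\le(b-a)\lambda/M$. For $z\ge z_{0}$, the probability
that $S(z)<S(z_{0})$ is at most each of $\dc(z_{0},z)$, $z_{0}$ and $1-z$. So
$\lambda\le\Lambda$.

To attain the bound, apply Lemma \ref{l:nest} to a single group with $u=z_{0}$,
$v=1-z_{0}$, net flow $z-z_{0}$, and gross flow
\[
t(z)=\min\{d(z_{0},z),\ z_{0}+z,\ 2-z_{0}-z\}\ge|z-z_{0}|.
\]
The last two terms give $x\le u$ and $y\le v$. Both flows change by at most
$d(z,z')\le\rho(z,z')$ between $z$ and $z'$, so $\delta$-monotonicity holds. For
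$z\ge z_{0}$ we have $x(z)=\min\{\dc(z_{0},z),z_{0},1-z\}$, so $\lambda=\Lambda$.
Let $Y(0)=0$ and $\beta=a+(b-a)S(z_{0})$. Then $\theta=a$, and \eqref{e:air} gives
$\tilde{\theta}=a-(b-a)\Lambda/M$.

\emph{Part ii).} Sufficiency follows from part i). For necessity, fix
$0<\kappa\le\min\{\zl,1-\zh\}$. I construct two populations from Lemma
\ref{l:nest}. Both have $K\in\{0,1\}$, outcomes $(Y(0),Y(1))=(1-K,K)$, masses
$u_{k}=z_{0}/2$ and $v_{k}=(1-z_{0})/2$, and net flows $(z-z_{0})/2$. In $g_{0}$,
both gross flows equal $|z-z_{0}|/2$. In $g_{1}$, the gross flow of group 1 is
raised to
\[
t_{1}(z)=\tfrac12|z-z_{0}|+\min\{\dc(z_{0},z),\kappa\}
=\min\big\{\tfrac12d(z_{0},z),\ \tfrac12|z-z_{0}|+\kappa\big\}.
\]
The lemma applies because $x_{k}\le(z_{0}-\zl+\kappa)/2\le u_{k}$ and
$y_{k}\le(\zh-z_{0}+\kappa)/2\le v_{k}$. Every flow changes by at most $d(z,z')/2$
between $z$ and $z'$, so both populations belong to $\mathcal{G}_{01}(\delta)$.

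In both, given $Z=z$, the outcome is a fair coin independent of $D$, and
$\Pr[D=1\mid Z=z]=z$. The data are thus the same. But with
$\varepsilon=\frac12\E[\min\{\dc(z_{0},Z'),\kappa\}]$,
\begin{equation}\label{e:gap}
\theta(g_{0})=0,\qquad
\theta(g_{1})=\frac{\varepsilon}{M+\varepsilon}\ge\varepsilon
\ge\frac{\kappa}{2}\E[\dc(z_{0},Z')].
\end{equation}
The inequalities use that $M+\varepsilon$ is a probability and that $\dc\le1$.

\emph{Part iii).} Under the stated condition, $S(\zl)\le S(Z)\le S(\zh)$ almost
surely. By Fubini's theorem, $S(\zl)\le\int S\,dF\le S(\zh)$ almost surely. An
agent is then responsive exactly when $S(\zl)<S(\zh)$. The parameter is therefore
LATE, which is identified by \eqref{e:air} with $\lambda=0$.

If the condition fails, we may assume by reflection that $\E[\dc(\zl,Z)]>0$. Take
$g_{0}$ and $g_{1}$ from part ii), with $z_{0}=\zl$ and $Z'\sim F$. In a group with
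gross flow $(z-\zl)/2$, all response types are nondecreasing, and the responsive
agents have mass $(\zh-\zl)/2$. So the parameter is zero under $g_{0}$. Under
$g_{1}$, group 0 is unchanged. The responsive agents of group 1 include those with
$S(\zl)<S(\zh)$, whose mass is $y_{1}(\zh)\ge(\zh-\zl)/2$. They also include those
with $S(\zl)=1$ and $\int S\,dF<1$, whose mass is at least
$\E[x_{1}(Z)]=\varepsilon>0$. The parameter is thus positive under $g_{1}$.
\end{proof}

\begin{proof}
(Proposition \ref{p:full}.) The triangle inequality gives $\dc=\delta$. Since
$\eta\le\min\{\zl,1-\zh\}$, we have $\Lambda=\E[\delta(z_{0},Z')]$. Also
$|\tilde{\theta}|\le1$, because $\tilde{\theta}$ is the value of $\theta$ in the
monotone population. For any $g\in\mathcal{G}(\delta)$ that generates $f$, equation
\eqref{e:air} and $\lambda\le\Lambda$ give
\[
\theta\le\frac{M\tilde{\theta}+\lambda}{M+\lambda}
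\le\frac{M\tilde{\theta}+\Lambda}{M+\Lambda},
\]
and similarly from below. So the interval in the proposition contains that of
Theorem \ref{t:bounds}, which contains $\Theta$. It remains to show that $\Theta$
contains the interval in the proposition. This is immediate if $\eta=0$.

Otherwise, start from the monotone population. Select a mass $\eta$ of
always-takers with $Y(1)=1$ and a mass $\eta$ of never-takers with $Y(0)=0$. Set
$(Y(0),Y(1))=(0,1)$ for all of them, which changes only unobserved outcomes. Give
each selected agent an independent $V$, uniform on $(0,\eta]$, and reverse the
agent's treatment at $z$ whenever $V\le\delta(z_{0},z)$.

At each $z$, equal masses with identical potential outcomes move in opposite
directions, so the data are unchanged. The share of defiers between $z$ and $z'$ is
$|\delta(z_{0},z)-\delta(z_{0},z')|\le\delta(z,z')$. The event $S(Z')>S(z_{0})$
gains mass $\Lambda$, all with $\beta=1$. This attains the upper endpoint. The same
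construction with outcomes $(1,0)$ attains the lower endpoint, and mixtures attain
the values in between.
\end{proof}

\begin{proof}
(Proposition \ref{p:lp}.) Let $K=(Y(0),Y(1))$. Any admissible population that
generates the data satisfies the two equalities, and it satisfies the inequality by
\eqref{e:nest}. Conversely, the equalities imply $\sum_{k}(u_{k}+v_{k})=1$. Lemma
\ref{l:nest} then turns any feasible numbers into a population that generates the
data and has equality in \eqref{e:nest}. That population is $\delta$-monotone. In
both directions, the stated ratio equals $\theta$.
\end{proof}

\begin{proof}
(Theorem \ref{t:rate}.) By reflection, it suffices to treat LATE and LATT. Note
that $M\ge\kappa$ and $\kappa\le1/4$. Since $d\le3$, we have
$n^{-1/2}\le r_{n}(z)\le3$.

\emph{Upper bound.} Fix $z\in\{\zl,\zh\}$. Put $s=2r_{n}(z)$ and
$\pi=\Pr[d(z,Z)\le s]$, so that $ns^{2}\pi\ge1$. Let $\hat{f}(z)$ be the mean
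outcome among the $N$ observations with $d(z,Z_{i})\le s$, and let it be zero if
$N=0$. For all $z'$,
\[
|f(z)-f(z')|\le\Pr[S(z)\ne S(z')]\le d(z,z').
\]
Given the instruments, the mean absolute error of $\hat{f}(z)$ is therefore at most
$s+1/(2\sqrt{N})$ if $N\ge1$, and at most one if $N=0$. Both are bounded by
$s+(N+1)^{-1/2}$. As $N$ is binomial,
$\E[(N+1)^{-1}]\le1/((n+1)\pi)\le s^{2}$. Jensen's inequality yields
\[
\E|\hat{f}(z)-f(z)|\le2s=4r_{n}(z).
\]
The sample mean of $Y$ estimates $\E[f(Z)]$ with mean absolute error at most
$1/(2\sqrt{n})\le r_{n}(\zl)/2$. Substitute these estimates into the numerator of
$\tilde{\theta}$. Theorem \ref{t:bias} gives
$|\tilde{\theta}-\theta|\le2\E[\dc(\zl,Z')]/M$. The total error is thus at most
$5e_{n}/\kappa$.

\emph{Lower bound.} I use Le Cam's two-point method
\citep[Chapter 2]{tsybakov2009}. If two populations have parameters $\theta_{0}$
and $\theta_{1}$, and their sample distributions are at total variation distance
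$\mathrm{TV}$, then
\[
R_{n}\ge\tfrac12|\theta_{1}-\theta_{0}|(1-\mathrm{TV}).
\]
The populations in \eqref{e:gap} have $\mathrm{TV}=0$, so
\begin{equation}\label{e:lb1}
R_{n}\ge\frac{\kappa}{4}\E[\dc(\zl,Z')].
\end{equation}

Next, put $r=\kappa r_{n}(\zl)/3\le\kappa$ and $\psi(z)=\max\{r-d(\zl,z),0\}$. Let
$K$ be a fair coin, let $(Y(0),Y(1))=(1-K,K)$, and let $V$ be independent and
uniform on $(0,1)$. Set
\[
S(z)=\begin{cases}
\mathbf{1}[V\le z-\psi(z)] & \text{if }K=1,\\
\mathbf{1}[V\le z+\psi(z)] & \text{if }K=0.
\end{cases}
\]
The thresholds lie in $[0,1]$, so $\E[S(z)]=z$. Disagreement between $z$ and $z'$
equals $\max\{|z-z'|,|\Delta\psi|\}\le d(z,z')$. This population therefore belongs
to $\mathcal{G}_{01}(\delta)$. So does the baseline population in which $\psi$ is
replaced by zero, and there $\theta=0$.

Let $\ell(z)=\min\{r,d(\zl,z)\}\ge r(z-\zl)$. The agents with $S(z)>S(\zl)$ have
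mass $(z-\zl+\ell(z))/2$ in group 1 and mass $\max\{z-\zl-\ell(z),0\}/2$ in
group 0. The difference is at least $\ell(z)/2$, and the sum is at most one. Hence
$\theta\ge rM/2\ge r\kappa/2$.

Given $Z=z$, the four values of $(Y,D)$ have baseline probabilities $z/2$, $z/2$,
$(1-z)/2$ and $(1-z)/2$. Each is changed by $\pm\psi(z)/2$. The chi-squared
divergence for one observation is thus
\[
\chi^{2}=\E\Big[\frac{\psi(Z)^{2}}{Z}+\frac{\psi(Z)^{2}}{1-Z}\Big]
\le\frac{2}{\kappa}r^{2}\Pr[d(\zl,Z)\le r].
\]
For $r<s<r_{n}(\zl)$, the definition of $r_{n}$ gives
$n\Pr[d(\zl,Z)\le r]<s^{-2}$. Letting $s$ increase to $r_{n}(\zl)$ shows that
$n\chi^{2}\le2\kappa/9\le1/18$. Therefore
$\mathrm{TV}\le\frac12\sqrt{(1+\chi^{2})^{n}-1}\le\frac12$, and
\begin{equation}\label{e:lb2}
R_{n}\ge\frac{r\kappa}{8}=\frac{\kappa^{2}}{24}r_{n}(\zl).
\end{equation}
For LATE, reflection gives the same bound with $r_{n}(\zh)$. By \eqref{e:lb1} and
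\eqref{e:lb2}, $R_{n}$ is at least $\kappa^{2}/24$ times each term of $e_{n}$.
There are at most three terms, so $R_{n}\ge\kappa^{2}e_{n}/72$.
\end{proof}

\end{document}
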